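\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator\In{In}
\DeclareMathOperator\med{med}

\title{Self-Stabilizing Approximate Consensus in Rooted Dynamic Networks:\\
The Trade-off between Size and Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The amortized mid-point algorithm of Charron-Bost, F\"ugger, and Nowak brings $n$ processes within~$\eps$ of each other in $O(n\log\frac1\eps)$ rounds in any rooted dynamic network, provided that they know~$n$ and start their macro-rounds together.
We ask what is possible when processes start in arbitrary states.
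We call a deterministic algorithm {\em self-stabilizing\/} if, from any states, the values stay in their initial range and converge within a time bound that does not depend on these states.
Given a bound $N\geq n$, we achieve self-stabilization in $O(N\log\frac1\eps)$ rounds, anonymously and with three real variables per process.
Without such a bound, we show that speed in~$n$ conflicts with speed in~$\eps$: a self-stabilizing algorithm that brings two processes within~$\eps$ in $s$ rounds needs more than $s/(2\eps)$ rounds to bring $2s+2$ processes within~$1/2$.
Thus no time bound is polynomial in $n$ and $\log\frac1\eps$, and time $O(\eps^{-\beta})$ for two processes forces time $\Omega(n^{1+1/\beta})$ for $n$ processes.
This is tight: for each $\beta>0$, three variables suffice to converge in $O(n^{1+1/\beta}+\eps^{-\beta})$ rounds with no knowledge of~$n$.
With unbounded memory, we match the lower bound up to constant factors for every two-process time bound that grows by at least a fixed factor $c>1$ whenever $\eps$ is halved.
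\end{abstract}

\section{Introduction}

This paper is about {\em approximate consensus\/} in dynamic networks: each of $n$ processes holds a value in $[0,1]$, and the values must come within $\eps$ of each other without leaving their initial range.
When the directed communication graph may change arbitrarily between rounds, the problem is solvable exactly if every graph that can occur contains a rooted spanning tree~\cite{CBFN15}.
Classical averaging algorithms solve it in this setting, but can take a time exponential in~$n$.

Charron-Bost, F\"ugger, and Nowak~\cite{CBFN16} removed the exponential by {\em amortization}.
In their amortized mid-point algorithm, processes relay the smallest and the largest value they have heard of during a macro-round of $n-1$ rounds.
Then they all move to the mid-point of these two values and erase them.
This takes $(n-1)\lceil\log_2\frac1\eps\rceil$ rounds, which is essentially optimal~\cite{FNS21}.
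The same authors prove that an underestimate~$N$ of~$n$ costs at most a factor exponential in $n/N$, and they suggest amortization as an explanation for the fast convergence of natural systems.

Amortization gives up a property that memoryless averaging algorithms have for free, namely that they need no initialization.
It is essential that all processes erase their extreme values in the same round.
To see this, take $n=3$.
Let process~$1$ hold the value~$0$ and hear nobody else, and let processes $2$ and~$3$ start with the value~$1$ and hear everybody.
If process~$2$ ends its macro-rounds in even rounds and process~$3$ in odd rounds, then each of them gets the obsolete maximum~$1$ back from the other just after erasing it, and both stay at $1/2$ forever.
Agreeing on a common phase in bounded time is an instance of exact consensus, which is unsolvable in rooted networks~\cite{SW89,CBFN15}.

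We therefore ask how fast approximate consensus can be if it has to be {\em self-stabilizing}~\cite{Dij74}.
By this we mean that, whatever the initial content of the memories, the values stay in their initial range and converge within a time bound that does not depend on that content.
All algorithms in this paper are deterministic.
Our contributions are as follows:
\begin{enumerate}
\item We show that linear time does not require macro-rounds.
In the {\em leaky mid-point algorithm}, the extreme values fade gradually and are never erased at once.
It is anonymous, has three real variables and no counter, and given a bound $N\geq n$ it is self-stabilizing with convergence time $O(N\log\frac1\eps)$ (Theorem~\ref{thm:linear}).
To our knowledge, the published bounds for rooted networks without initialization are exponential.

\item We prove a lower bound for all self-stabilizing algorithms that do not know~$n$, with no restriction on memory, messages, or identifiers.
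If $T_n(\eps)$ denotes the convergence time for $n$ processes in rooted networks, then
$$ T_2(\eps)\leq s \quad\Longrightarrow\quad T_n(1/2) > \frac{s}{2\eps}\ \text{ for all } n\geq 2s+2 $$
(Corollary~\ref{cor:oblivious}).
So being fast on two processes makes an algorithm slow on many.
In particular, the exponential cost of underestimating~$n$ cannot be avoided by a self-stabilizing algorithm that keeps the time $O(N\log\frac1\eps)$ for $n\leq N$.

\item We show that this is the exact trade-off.
With another fading rule and no knowledge of~$n$, the leaky mid-point algorithm converges in $O(n^{1+1/\beta}+\eps^{-\beta})$ rounds, for any chosen $\beta>0$ (Theorem~\ref{thm:power}).
A second algorithm, with unbounded memory, meets the lower bound for every two-process time bound that grows by at least a fixed factor $c>1$ whenever $\eps$ is halved (Theorem~\ref{thm:tradeoff}).
At precision $1/2$, every superlinear time bound in~$n$ can be achieved, and no linear one.

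\item We show that the auxiliary variables cannot simply be dropped.
Every memoryless rule that depends only on the smallest and the largest received value needs $\Omega\big(\frac{n^2}{\log n}\log\frac1\eps\big)$ rounds for $\eps\leq n^{-2}$, even if it knows~$n$ (Theorem~\ref{thm:range}).
\end{enumerate}

The conflict between size and precision is caused by self-stabilization.
Indeed, if processes start together, they can run the amortized mid-point algorithm with an $\ell$-th macro-round of length~$\ell$, and converge in $O\big((n+\log\frac1\eps)^2\big)$ rounds without knowing~$n$.
The lower bound uses both parts of our definition: values stay in their range even from corrupted states, and the time bound is uniform in these states.
We make no claim about weaker definitions.

Earlier lower bounds are of a different kind.
The exponential bounds in~\cite{OT11,CBFN15} concern particular linear update rules.
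Olshevsky and Tsitsiklis~\cite{OT11b} proved an $\Omega(n^2)$ bound for smooth one-variable algorithms that compute the exact average on a line.
The bound $(n-2)\log_2\frac1\eps$ of F\"ugger, Nowak, and Schwarz~\cite{FNS21} holds for all algorithms in rooted networks, and is nearly attained with initialization.
Our adversary borrows from their proof the use of a silent root and of a chain of processes that delays information.

The two ways of forgetting that we use also have precedents.
Deplano, Franceschelli, and Giua~\cite{DFG20} track a time-varying maximum either by letting it decay or by passing it through a shift register, and the MinMax algorithms of Charron-Bost and Moran~\cite{CBM21} for stabilizing consensus discard values according to their age.
What is new in our algorithms is that these mechanisms steer an averaging step, and that the speed of forgetting is tied to the observed disagreement.
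Finally, Di Luna and Viglietta~\cite{DLV24} gave self-stabilizing algorithms for anonymous dynamic networks of unknown size, but for connected networks with bidirectional links.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:leaky} analyzes the leaky mid-point algorithm.
Section~\ref{sec:window} establishes the general trade-off, and Section~\ref{sec:range} deals with memoryless rules.

\section{Approximate consensus and self-stabilization}\label{sec:model}

We use the round-based model of~\cite{CBFN16}.
In round $k\geq1$, each process sends its state along the edges of a directed {\em communication graph\/} $G(k)$, which has a self-loop at every node.
Process~$p$ then computes its new state from the states of its incoming neighbors, whose set is $\In_p(k)$.
We say that $p$ {\em hears\/} these processes.
When we describe a graph, self-loops are understood.
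A sequence $(G(k))_{k\geq 1}$ is a {\em communication pattern}.

A graph is {\em rooted\/} if some node has a path to every node.
The {\em star\/} with center~$r$ is the graph in which every process hears~$r$ and nobody else.
Process~$p$ {\em hears of\/}~$q$ in rounds $k+1,\dots,k'$ if there are processes $q=p_k,p_{k+1},\dots,p_{k'}=p$ with $p_{i-1}\in\In_{p_i}(i)$ for $k<i\leq k'$.
A pattern is {\em $K$-nonsplit\/} if, in any $K$ consecutive rounds, any two processes hear of a common process.

\begin{prop}[\cite{CBFN15}]\label{prop:nonsplit}
Every pattern of rooted graphs on $n\geq2$ processes is $(n-1)$-nonsplit.
\end{prop}

We state our upper bounds for $K$-nonsplit patterns, so they also cover networks that are only rooted in a guaranteed share of the rounds.
Nonsplitness enters through the following observation.

\begin{lem}\label{lem:dichotomy}
Suppose that each process is called high or low, or both.
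In any $K$ consecutive rounds of a $K$-nonsplit pattern, every process hears of a high process, or every process hears of a low process.
\end{lem}

\begin{proof}
Otherwise some $p$ hears of no high process and some $q$ hears of no low process.
A process that both hear of is then neither high nor low.
\end{proof}

The state of process~$p$ has a component $x_p$, its {\em value}, which can be any number in $[0,1]$.
The rest of the state is arbitrary.
A process has no access to the round number, although its state may contain a counter.
A {\em configuration\/} assigns a state to each process, and {\em every\/} configuration may be the initial one.
We write $x_p(k)$ for the value at the end of round~$k$, and $\delta(x)=\max_p x_p-\min_p x_p$.

An algorithm is {\em valid\/} if, from every configuration and with every pattern of rooted graphs, all values stay between $\min_p x_p(0)$ and $\max_p x_p(0)$.
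Since any configuration can be viewed as initial, the range of the values then never grows.
The {\em convergence time\/} $T_n(\eps)$ is the least~$k$ such that $\delta(x(k))\leq\eps$ in all executions with $n$ processes and rooted graphs.
An algorithm is {\em self-stabilizing\/} if it is valid and $T_n(\eps)$ is finite for all $\eps>0$.
In this case the values converge to a common limit in their initial range.
We do not ask for irrevocable decisions, which make no sense from arbitrary states.

An algorithm is {\em size-oblivious\/} if the states and the transition function of a process do not depend on~$n$.
It must then work for every~$n$.
If it uses identifiers, $T_n$ is the worst case over all choices of $n$ identifiers.

In the algorithms of this paper, each new value lies between the smallest and the largest value received in the round.
They are therefore valid, and the range of the values never grows, whatever the graphs.
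For $a\leq b$, we denote by $\med(a,c,b)$ the point of $[a,b]$ closest to~$c$.
Note that $\med(a,c,b)\geq\min(c,b)$.

\section{Stars, rooted trees, and convergence times}\label{sec:lower}

A process that hears one silent neighbor for a long time has to converge to it, whatever it has learned before.
An adversary can use this to undo the progress of one half of the network.
Meanwhile, it shields one process of the other half, so that the two halves can then exchange their roles.
In the next theorem, the algorithm may depend on~$n$ and use identifiers.

\begin{thm}\label{thm:lower}
Consider a valid algorithm for $n\geq 2s+2$ processes, where $s\geq1$.
Suppose that, from every configuration, $s$ rounds of any fixed star bring every value within $\sigma>0$ of the value of the center.
Then there is an execution, with a periodic pattern of rooted trees, in which
$$\delta\big(x(\ell s)\big)\geq 1-(\ell-1)\,\sigma \quad\text{for all }\ell\geq1 .$$
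In particular, $T_n(\eps)>s(1-\eps)/\sigma$ for all $\eps\in(0,1)$.
\end{thm}

\begin{proof}
Fix disjoint sets of processes $P=\{p_0,\dots,p_s\}$ and $Q=\{q_0,\dots,q_s\}$.
A {\em $P$-phase\/} consists of $s$ rounds.
In its $j$-th round, the processes of
$$U_j=\{q_0\}\cup\{q_i\mid j<i\leq s\}$$
hear $q_j$, and all other processes hear $p_0$.
This graph is a tree with root~$p_0$.
We claim that a $P$-phase has three properties, from whichever configuration~$C$ it starts:
\begin{enumerate}
\item[(a)] the value of $p_0$ does not change;
\item[(b)] at the end, all values in $P$ are within $\sigma$ of the value of $p_0$;
\item[(c)] at the end, the value of $q_0$ lies in the range of the values that $Q$ has in~$C$.
\end{enumerate}

Process $p_0$ hears only itself.
It thus behaves as in an execution in which all processes start with its value, and validity gives~(a).

The processes of $P$ hear only processes of $P$, and they hear the same ones as in the star with center~$p_0$.
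They thus go through the same states as in $s$ rounds of this star from~$C$, which gives~(b).

For (c), let $C'$ agree with $C$ on $Q$, and give every other process a state with the value of~$q_0$.
Compare the $P$-phase from $C$ with the execution from $C'$ whose $j$-th graph is the star with center~$q_j$.
Put $U_0=Q$.
In round~$j$ of both executions, a process of $U_j$ hears only itself and $q_j$, and these two processes belong to $U_{j-1}$.
By induction, the processes of $U_j$ have the same states in both executions at the end of round~$j$.
Since $q_0\in U_s$, validity of the second execution gives~(c).

Define a {\em $Q$-phase\/} by exchanging the roles of $P$ and~$Q$.
Start with value~$0$ in $P$ and value~$1$ in $Q$, and alternate $P$-phases and $Q$-phases.
Let $u_\ell$ and $v_\ell$ be the values of $p_0$ and $q_0$ after $\ell$ phases.
By (a) and (c), we have $u_1=0$ and $v_1=1$.

If phase~$\ell$ is a $P$-phase, then by (b) it ends with all values in $P$ at most $u_\ell+\sigma$.
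Applying (a) and (c) to the next phase gives $v_{\ell+1}=v_\ell$ and $u_{\ell+1}\leq u_\ell+\sigma$.
Symmetrically, if phase~$\ell$ is a $Q$-phase, then $u_{\ell+1}=u_\ell$ and $v_{\ell+1}\geq v_\ell-\sigma$.
Hence $v_\ell-u_\ell\geq 1-(\ell-1)\sigma$.

For $\ell=\lceil(1-\eps)/\sigma\rceil$ this exceeds $\eps$, so $T_n(\eps)>\ell s\geq s(1-\eps)/\sigma$.
\end{proof}

Thus, even when $n$ is known, a valid algorithm that converges on stars at a geometric rate independent of~$n$ is exponentially slow in the worst case.
This applies to the mid-point and equal-neighbor rules, for which $\sigma=2^{-s}$.
A size-oblivious algorithm is not free to be slow on stars, because it has to serve two-process systems.

\begin{cor}\label{cor:oblivious}
For every size-oblivious self-stabilizing algorithm, every $\eps>0$, and all integers $s\geq 1$ and $n\geq 2s+2$,
$$T_2(\eps)\leq s\quad\Longrightarrow\quad T_n(1/2)>\frac{s}{2\eps}\,.$$
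\end{cor}

\begin{proof}
In a star, the center and any other process behave as in a rooted two-process system.
So Theorem~\ref{thm:lower} applies with $\sigma=\eps$.
\end{proof}

\begin{cor}\label{cor:consequences}
Every size-oblivious self-stabilizing algorithm has the following properties.
\begin{enumerate}
\item $T_n(1/2)/n$ tends to infinity.
\item $T_n(\eps)$ is not bounded by a polynomial in $n$ and $\log\frac1\eps$.
\item If $T_2(\eps)=O(\eps^{-\beta})$ for some $\beta>0$, then $T_n(1/2)=\Omega(n^{1+1/\beta})$.
\item If $T_2(\eps)\leq \tau\lceil\log_2\frac1\eps\rceil$ for all $\eps\in(0,1]$, then $T_n(1/2)> s\,2^{\lfloor s/\tau\rfloor-1}$ for $n\geq4$ and $s=\lfloor n/2\rfloor-1$.
\end{enumerate}
\end{cor}

\begin{proof}
We apply Corollary~\ref{cor:oblivious} with $s=\lfloor n/2\rfloor-1$.
For item~1, any fixed $\eps$ satisfies $T_2(\eps)\leq s$ for large~$n$.
For item~2, a bound $T_2(\eps)=O(\log^c\frac1\eps)$ lets us take $\eps=\exp(-\Omega(s^{1/c}))$, so that $T_n(1/2)$ is superpolynomial.
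For item~3 we can take $\eps=O(s^{-1/\beta})$, and for item~4 we take $\eps=2^{-\lfloor s/\tau\rfloor}$.
\end{proof}

The proof of Theorem~\ref{thm:lower} uses its hypotheses only from the beginning of a phase to its end.
It therefore also applies to the properly initialized amortized mid-point algorithm with an estimate $N\geq2$, if $s=L(N-1)$ is a multiple of the length of a macro-round.
Here $\sigma=2^{-L}$, so this algorithm needs more than $L2^{L-1}$ macro-rounds to reach precision $1/2$ when $n\geq 2L(N-1)+2$.
The exponential factor in the resiliency bound of~\cite[Section~5]{CBFN16} is thus necessary for this algorithm, up to a factor of about two in the exponent.

\section{The leaky mid-point algorithm}\label{sec:leaky}

A {\em decay function\/} is a map $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ such that both $\psi(w)$ and $w-\psi(w)$ are non-decreasing in~$w$.
In particular $\psi(w)\leq w$.
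We write $\psi^j$ for the $j$-th iterate of~$\psi$.

In Algorithm~\ref{algo:leaky}, each process relays a lower and an upper mark, as in the amortized mid-point algorithm.
In every round, it moves the two marks toward each other as prescribed by~$\psi$, and it moves its value toward their mid-point as far as the received values allow.
This last restriction makes the algorithm valid when the marks are corrupted.

\begin{algorithm}[h]
\small
\begin{algorithmic}[1]
\item[\textbf{Variables:}] $x_p,m_p,M_p\in[0,1]$, initially arbitrary
\item[\textbf{In each round $k$:}]
\STATE send $(x_p,m_p,M_p)$ and receive $(x_q,m_q,M_q)$ from all $q\in\In_p(k)$
\STATE $a\gets\min_q x_q$; \quad $b\gets\max_q x_q$
\STATE $m\gets\min(a,\min_q m_q)$; \quad $M\gets\max(b,\max_q M_q)$
\STATE $x_p\gets\med\big(a,(m+M)/2,b\big)$
\STATE $m_p\gets M-\psi(M-m)$; \quad $M_p\gets m+\psi(M-m)$
\end{algorithmic}
\caption{Leaky mid-point algorithm with decay function $\psi$}
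\label{algo:leaky}
\end{algorithm}

Let
$$A(k)=\min_p\min\big(x_p(k),m_p(k)\big),\qquad B(k)=\max_p\max\big(x_p(k),M_p(k)\big),\qquad w(k)=B(k)-A(k).$$
Then $\delta(x(k))\leq w(k)\leq1$.
In round $k+1$, every process has $A(k)\leq m\leq a\leq b\leq M\leq B(k)$, and its three new variables lie in $[m,M]$.
Hence $A$ is non-decreasing and $B$ is non-increasing.
Moreover, by the definition of a decay function, both expressions in line~5 are non-decreasing in $m$ and in~$M$ on the domain $m\leq M$.
We refer to this fact as {\em monotonicity}.

\begin{lem}\label{lem:leaky}
With a $K$-nonsplit pattern, Algorithm~\ref{algo:leaky} satisfies, for all $k,j\geq0$,
$$w(k+K+j)\leq w(k)-\big(d-\psi^j(d)\big),\qquad\text{where } d=\tfrac12\,\psi^K\big(w(k)/2\big).$$
\end{lem}

\begin{proof}
Write $A=A(k)$, $B=B(k)$, and $g_i=\psi^i(w(k)/2)$.
Call a process high if its value at the end of round~$k$ is at least $(A+B)/2$, and low if it is at most $(A+B)/2$.
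The algorithm is symmetric under the reflection of $[0,1]$, which exchanges the two marks.
By Lemma~\ref{lem:dichotomy}, we may thus assume that every process hears of a high process in rounds $k+1,\dots,k+K$.

We first show, by induction on~$i$, that a process~$p$ that hears of a high process in rounds $k+1,\dots,k+i$ satisfies
\begin{equation}\label{eq:spread}
x_p(k+i)\geq A+g_i/2\qquad\text{and}\qquad \max\big(x_p(k+i),M_p(k+i)\big)\geq A+g_i .
\end{equation}
For $i=0$, the process is itself high, and \eqref{eq:spread} holds.
For $i\geq1$, it hears in round $k+i$ a process that satisfies~\eqref{eq:spread} for $i-1$.
Hence it computes
$$b\geq A+g_{i-1}/2,\qquad M\geq A+g_{i-1},\qquad m\geq A.$$
Its new value is at least $\min\big((m+M)/2,b\big)\geq A+g_{i-1}/2\geq A+g_i/2$.
By monotonicity, its new upper mark is at least $A+\psi(g_{i-1})=A+g_i$.
This proves~\eqref{eq:spread}.

Consequently all values are at least $c=A+d$ at the end of round $k+K$, and they remain so.
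We now show that the lower marks follow, namely that
$$A(k+K+i)\geq c-\psi^i(d)\qquad\text{for all } i\geq 0.$$
This is clear for $i=0$.
If it holds for~$i$, then in the next round every process computes $m\geq c-\psi^i(d)$ and $M\geq c$.
By monotonicity, its new lower mark is at least $c-\psi^{i+1}(d)$, and its new value is at least~$c$.

Since $B(k+K+j)\leq B$, the lemma follows.
\end{proof}

\subsection{A linear-time algorithm with a bound on the number of processes}

\begin{thm}\label{thm:linear}
Let $N\geq2$ be an integer and $\psi(w)=(1-1/N)\,w$.
From any configuration and with any $K$-nonsplit pattern, Algorithm~\ref{algo:leaky} reaches $\delta(x)\leq\eps$, for $\eps\in(0,1)$, within
$$(K+N)\,\Big\lceil 8\cdot4^{K/N}\ln\tfrac1\eps\Big\rceil$$
rounds.
In particular, it is self-stabilizing for every~$n$, and $T_n(\eps)\leq 2N\lceil32\ln\frac1\eps\rceil$ for $n\leq N$.
\end{thm}

\begin{proof}
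We have $1/4\leq(1-1/N)^N\leq1/2$.
In Lemma~\ref{lem:leaky} with $j=N$, this gives $d\geq4^{-K/N}w(k)/4$ and $\psi^N(d)\leq d/2$.
Hence
$$w(k+K+N)\leq\big(1-4^{-K/N}/8\big)\,w(k).$$
The first claim follows from $w(0)\leq1$ and $1-y\leq e^{-y}$.
The second follows from Proposition~\ref{prop:nonsplit}.
\end{proof}

For $N=O(n)$, this is optimal up to a constant factor, even among initialized algorithms~\cite{FNS21}.
For $n\geq N$, the theorem gives $T_n(1/2)=O(n\,4^{n/N})$.
Conversely, consider any self-stabilizing algorithm that depends on~$N$ but not on~$n$, and that takes $O(N\log\frac1\eps)$ rounds when $n\leq N$.
By item~4 of Corollary~\ref{cor:consequences}, it has $T_n(1/2)=\Omega\big(n\,2^{\Omega(n/N)}\big)$.
So the leaky mid-point algorithm also degrades optimally, up to the constant in the exponent.

\subsection{A polynomial-time algorithm for networks of unknown size}

Without a bound on~$n$, we let the marks fade more slowly as they get closer.

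\begin{thm}\label{thm:power}
Let $\beta>0$ and $\psi(w)=w\,(1+w^\beta)^{-1/\beta}$.
From any configuration and with any $K$-nonsplit pattern, Algorithm~\ref{algo:leaky} reaches $\delta(x)\leq\eps$ within $O(K^{1+1/\beta}+\eps^{-\beta})$ rounds, where the constant depends only on~$\beta$.
In particular, it is size-oblivious and self-stabilizing, with
$$T_n(\eps)=O\big(n^{1+1/\beta}+\eps^{-\beta}\big).$$
\end{thm}

\begin{proof}
Since $\psi'(w)=(1+w^\beta)^{-1-1/\beta}\in(0,1]$, the map $\psi$ is a decay function.
For $w>0$ we have $\psi(w)^{-\beta}=w^{-\beta}+1$, and so $\psi^j(w)=(w^{-\beta}+j)^{-1/\beta}$.

Fix $W\in(0,1]$, and put $u=W^{-\beta}+K$.
Suppose that $W/2<w(k)\leq W$.
The number~$d$ of Lemma~\ref{lem:leaky} satisfies
$$d^{-\beta}=2^\beta\big((w(k)/2)^{-\beta}+K\big)\leq 8^\beta u .$$
Thus $d\geq u^{-1/\beta}/8$, and $j=\lceil8^\beta u\rceil$ gives $\psi^j(d)\leq2^{-1/\beta}d$.
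By the lemma, $w$ decreases by at least $(1-2^{-1/\beta})\,u^{-1/\beta}/8$ in the next $K+j=O(u)$ rounds.

As $Wu^{1/\beta}\geq1$, it takes $O(Wu^{1/\beta})$ such steps to go from $w\leq W$ to $w\leq W/2$.
The number of rounds is
$$O\big(Wu^{1+1/\beta}\big)=O\big(W^{-\beta}+WK^{1+1/\beta}\big).$$
Summing over the values $W=1,\frac12,\frac14,\dots$ that exceed~$\eps$ gives two geometric series, and the stated bound.
\end{proof}

For example, $\psi(w)=w/(1+w)$ gives the time $O(n^2+1/\eps)$.
Together with item~3 of Corollary~\ref{cor:consequences}, the theorem determines all the achievable exponents: for $\alpha,\beta>0$, a size-oblivious self-stabilizing algorithm with $T_n(\eps)=O(n^\alpha+\eps^{-\beta})$ exists if and only if
$$(\alpha-1)\,\beta\geq1 .$$

\section{Sliding windows and the general trade-off}\label{sec:window}

We now show that Corollary~\ref{cor:oblivious} is tight beyond power laws.
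Fix positive integers $\tau_1<\tau_2<\cdots$, where $\tau_i$ is to be read as the time we are willing to spend on the precision~$2^{-i}$.
For $j\geq1$, let
$$\iota(j)=\min\{i\mid\tau_i\geq j\}\qquad\text{and}\qquad\theta(j)=2^{-\iota(j)}/3 .$$
The function $\theta$ is non-increasing and tends to~$0$.

In Algorithm~\ref{algo:window}, a process records, for every~$j$, the extreme values of the last $j$ rounds that it has heard of.
This takes two infinite arrays.
It looks back just far enough to see a disagreement of~$\theta(j)$, and moves toward the mid-point of that window.

\begin{algorithm}[h]
\small
\begin{algorithmic}[1]
\item[\textbf{Variables:}] $x_p\in[0,1]$ and $m_p[j],M_p[j]\in[0,1]$ for $j\geq1$, initially arbitrary
\item[\textbf{In each round $k$:}]
\STATE send $(x_p,m_p,M_p)$ and receive copies $(x'_q,m'_q,M'_q)$ from all $q\in\In_p(k)$
\STATE $m_p[1]\gets\min_q x'_q$; \quad $M_p[1]\gets\max_q x'_q$
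\STATE for all $j\geq2$: \ $m_p[j]\gets\min\big(m_p[1],\min_q m'_q[j-1]\big)$; \quad $M_p[j]\gets\max\big(M_p[1],\max_q M'_q[j-1]\big)$
\IF{$m_p[1]<M_p[1]$}
\STATE $j^*\gets\min\{j\mid M_p[j]-m_p[j]\geq\theta(j)\}$
\STATE $x_p\gets\med\big(m_p[1],(m_p[j^*]+M_p[j^*])/2,M_p[1]\big)$
\ENDIF
\end{algorithmic}
\caption{Sliding-window mid-point algorithm}
\label{algo:window}
\end{algorithm}

The index $j^*$ exists because $M_p[j]-m_p[j]\geq M_p[1]-m_p[1]>0$ for all~$j$.
An induction on~$j$ shows that the first $k$ entries of the arrays are correct after $k$ rounds.
That is, for $j\leq k$, the entries $m_p[j]$ and $M_p[j]$ at the end of round~$k$ are the minimum and the maximum of
\begin{equation}\label{eq:window}
\big\{x_q(k')\ \big|\ k-j\leq k'<k\text{ and $p$ hears of $q$ in rounds }k'+1,\dots,k\big\}.
\end{equation}

\begin{lem}\label{lem:window}
Consider Algorithm~\ref{algo:window} with a $K$-nonsplit pattern, and let $J\geq K$.
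If $\delta(x(k))\geq3\theta(J)$, then $\delta(x(k+2J))\leq\delta(x(k))-\theta(J)/2$.
\end{lem}

\begin{proof}
Let $[A,B]$ be the range of the values at the end of round~$k$, and put $k_1=k+J$.
By~\eqref{eq:window}, from round $k_1$ on, all array entries of index at most $J$ lie in $[A,B]$.
Call a process high if its value at the end of round~$k_1$ is at least $(A+B)/2$, and low if it is at most $(A+B)/2$.
By Lemma~\ref{lem:dichotomy} and symmetry, we may assume that every process hears of a high process in rounds $k_1+1,\dots,k_1+K$.

We show, by induction on $i\leq K$, that a process~$p$ that hears of a high process in rounds $k_1+1,\dots,k_1+i$ has $x_p(k_1+i)\geq A+\theta(J)/2$.
For $i=0$, this follows from $B-A\geq3\theta(J)$.
Let $i\geq1$.
In round $k_1+i$ we have $M_p[1]\geq A+\theta(J)/2$ by the induction hypothesis, and $M_p[J]\geq(A+B)/2$ by~\eqref{eq:window}.
There are three cases:
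\begin{enumerate}
\item $m_p[1]=M_p[1]$. Then the value of $p$ is $M_p[1]$, which is large enough.
\item $j^*\leq J$. Then the mid-point in line~6 is at least $m_p[j^*]+\theta(j^*)/2\geq A+\theta(J)/2$. The new value is at least the smaller of this mid-point and $M_p[1]$.
\item $j^*>J$. Then $M_p[J]-m_p[J]<\theta(J)$, and the new value is at least
$$m_p[1]\geq m_p[J]>\frac{A+B}2-\theta(J)\geq A+\frac{\theta(J)}2\,.$$
\end{enumerate}
Hence all values lie in $[A+\theta(J)/2,B]$ from round $k_1+K\leq k+2J$ on.
\end{proof}

\begin{prop}\label{prop:window}
From any configuration and with any $K$-nonsplit pattern, Algorithm~\ref{algo:window} reaches $\delta(x)\leq2^{-i}$ within
$12\,\big(K\,2^{\iota(K)}+\tau_1+\dots+\tau_i\big)$ rounds.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:window} with $J=K$, as long as $\delta(x)\geq2^{-\iota(K)}$, it decreases by at least $2^{-\iota(K)}/6$ every $2K$ rounds.
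So $\delta(x)\leq2^{-\iota(K)}$ after $12K2^{\iota(K)}$ rounds.
For each $\ell>\iota(K)$, we have $\tau_\ell\geq K$ and $3\theta(\tau_\ell)=2^{-\ell}$.
At most six applications of the lemma with $J=\tau_\ell$ then lead from $\delta(x)\leq2^{-\ell+1}$ to $\delta(x)\leq2^{-\ell}$, in $12\tau_\ell$ rounds.
\end{proof}

\begin{thm}\label{thm:tradeoff}
Suppose that $\tau_{i+1}\geq c\,\tau_i$ for some $c>1$ and all~$i$.
\begin{enumerate}
\item Every size-oblivious self-stabilizing algorithm with $T_2(2^{-i})=O(\tau_i)$ has $T_n(1/2)=\Omega\big(n\,2^{\iota(n)}\big)$.
\item Algorithm~\ref{algo:window} is size-oblivious and self-stabilizing, with $T_n(2^{-i})=O\big(\tau_i+n\,2^{\iota(n)}\big)$.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that $T_2(2^{-i})\leq C\tau_i$ for all~$i$, and fix an integer $t\geq0$ with $c^t\geq3C$.
For large~$n$, the index $i=\iota(n)-1-t$ is positive.
Since $\tau_{\iota(n)-1}<n$, we have $C\tau_i<n/3\leq\lfloor n/2\rfloor-1$ for large~$n$.
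Corollary~\ref{cor:oblivious} then gives
$$T_n(1/2)>\big(\lfloor n/2\rfloor-1\big)\,2^{\iota(n)-t-2},$$
which proves item~1.
Item~2 follows from Propositions~\ref{prop:nonsplit} and~\ref{prop:window}, because $\tau_1+\dots+\tau_i\leq\frac{c}{c-1}\tau_i$.
\end{proof}

For instance, allowing two processes the time $2^{1/\eps}$ makes $\Theta(n\log n)$ the optimal time for $n$ processes at precision~$1/2$.
More generally, item~1 of Corollary~\ref{cor:consequences} is the only restriction at that precision.

\begin{cor}
For a positive function~$f$, there is a size-oblivious self-stabilizing algorithm with $T_n(1/2)=O(f(n))$ if and only if $f(n)/n$ tends to infinity.
\end{cor}

\begin{proof}
The condition is necessary by Corollary~\ref{cor:consequences}.
If it holds, choose the $\tau_i$ such that $\tau_{i+1}\geq2\tau_i$ and $f(n)\geq2^{i+1}n$ for all $n>\tau_i$.
Then $n\,2^{\iota(n)}\leq f(n)$ for $n>\tau_1$, and Theorem~\ref{thm:tradeoff} applies.
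\end{proof}

\section{Memoryless rules}\label{sec:range}

One may wonder whether the marks of Algorithm~\ref{algo:leaky} could be avoided by a cleverer choice of a point between the smallest and the largest received value.
A {\em range rule\/} is an algorithm whose only variable is $x_p$ and whose update is $x_p\gets f(a,b)$.
Here $a$ and $b$ are these two values, and $f(a,b)\in[a,b]$.
The function~$f$ is common to all processes.
It may depend on~$n$, and it need not be continuous or monotone.

\begin{thm}\label{thm:range}
Let $n\geq12$ and $h=\lfloor n/3\rfloor$.
Every range rule has $T_n(\eps)\geq h^2\big(\log_h\frac1\eps-1\big)$.
\end{thm}

\begin{proof}
Split the processes into $P=\{p_1,\dots,p_h\}$, $Q=\{q_1,\dots,q_h\}$, and $R=\{r_1,\dots,r_{n-2h}\}$.
In an {\em $(a,b)$-configuration}, all of $P$ hold~$a$, all of $Q$ hold~$b$, and the values of $R$ lie in $[a,b]$.
Put $z_0=a$ and $z_{i+1}=f(z_i,b)$, so that $z_0\leq z_1\leq\dots\leq b$.
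We describe two sequences of $h$ rooted graphs that start from such a configuration.

The first sequence leads to a $(z_1,b)$-configuration.
In its $j$-th round, the processes of $Q$ hear~$q_1$.
The processes of $R$ and $p_1,\dots,p_j$ hear $q_1$ and~$p_h$, and the remaining processes of $P$ hear~$p_j$.
The graph has root~$q_1$.
Each $p_i$ keeps the value~$a$ before round~$i$, so every process that hears $q_1$ and $p_h$ adopts $f(a,b)=z_1$.

The second sequence leads to an $(a,z_h)$-configuration.
Write $r_0=p_1$.
In its $j$-th round:
\begin{itemize}
\item the processes of $P$ hear $p_1$;
\item each $r_i$ with $i\geq 1$ hears $q_h$, and also hears $r_0$ if $j=1$ and $r_{i-1}$ if $j\geq2$;
\item $q_1,\dots,q_j$ hear $r_{j-1}$ and $q_h$, and the remaining processes of $Q$ hear $q_j$.
\end{itemize}
The graph has root~$p_1$.
By induction on~$j$, at the end of round~$j$ each $r_i$ holds $z_{\min(i,j)}$, the processes $q_1,\dots,q_j$ hold~$z_j$, and the remaining processes of $Q$ hold~$b$.

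Start from a $(0,1)$-configuration and proceed in stages.
If $b-z_h\leq(b-a)/h$, apply the second sequence once.
This takes $h$ rounds and multiplies $\delta(x)$ by at least $1-1/h$, which is at least $h^{-1/h}$ since $h\geq4$.
Otherwise apply the first sequence $h$ times, which leads to a $(z_h,b)$-configuration.
This takes $h^2$ rounds and multiplies $\delta(x)$ by more than $1/h$.

Hence $\delta(x(k))\geq h^{-k/h^2}$ whenever a stage ends in round~$k$.
A stage lasts at most $h^2$ rounds and $\delta(x)$ never grows, so $\delta(x(k))\geq h^{-1-k/h^2}$ for all~$k$.
\end{proof}

For $\eps\leq n^{-2}$, the bound is $\Omega\big(\frac{n^2}{\log n}\log\frac1\eps\big)$; we do not claim that it is tight.
Compared with Theorem~\ref{thm:linear}, it shows that the linear time of the amortized mid-point algorithm can be kept without common macro-rounds, but not by replacing the mid-point with another function of the two extreme received values.

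\begin{thebibliography}{10}

\bibitem{CBFN15}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
Approximate consensus in highly dynamic networks: The role of averaging algorithms.
In {\em Proc.\ ICALP}, 2015. arXiv:1408.0620.

\bibitem{CBFN16}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
Amortized averaging algorithms for approximate consensus.
arXiv:1512.04222, 2015.
Conference version: Fast, robust, quantizable approximate consensus, {\em Proc.\ ICALP}, 2016.

\bibitem{CBM21}
B.~Charron-Bost and S.~Moran.
MinMax algorithms for stabilizing consensus.
{\em Distributed Computing}, 34, 2021. arXiv:1906.09073.

\bibitem{DFG20}
D.~Deplano, M.~Franceschelli, and A.~Giua.
Dynamic max-consensus and size estimation of anonymous multi-agent networks.
arXiv:2009.03858, 2020.

\bibitem{DLV24}
G.~A. Di~Luna and G.~Viglietta.
Universal finite-state and self-stabilizing computation in anonymous dynamic networks.
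In {\em Proc.\ OPODIS}, 2024.

\bibitem{Dij74}
E.~W. Dijkstra.
Self-stabilizing systems in spite of distributed control.
{\em Communications of the ACM}, 17(11):643--644, 1974.

\bibitem{FNS21}
M.~F\"ugger, T.~Nowak, and M.~Schwarz.
Tight bounds for asymptotic and approximate consensus.
{\em Journal of the ACM}, 68(6), 2021. arXiv:1705.02898.

\bibitem{OT11}
A.~Olshevsky and J.~N. Tsitsiklis.
Convergence speed in distributed consensus and averaging.
{\em SIAM Review}, 53(4):747--772, 2011.

\bibitem{OT11b}
A.~Olshevsky and J.~N. Tsitsiklis.
A lower bound for distributed averaging algorithms.
arXiv:1003.5941, 2010.

\bibitem{SW89}
N.~Santoro and P.~Widmayer.
Time is not a healer.
In {\em Proc.\ STACS}, 1989.

\end{thebibliography}

\end{document}
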